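# The sharp convergence range of a class of Liu–Storey type conjugate gradient methods on quasiconvex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** J. Liu (2013) proposed a class of conjugate gradient methods in which $|\beta_k|$ is bounded by a damped multiple of the absolute Liu–Storey parameter. The bound involves a constant $u\in(0,1/2)$ and the strong Wolfe constant $\sigma$. We determine exactly when the whole class converges globally on continuously differentiable quasiconvex functions with bounded level sets. The condition is $u\le u^*(\sigma)$ for an explicit function $u^*$; for example, $u^*(0.1)\approx0.4827$. Above this threshold, admissible choices of $\beta_k$ and of the step lengths fail on a $C^\infty$ pseudoconvex function of two variables. For the same objective functions and exact line searches, the bound $|\beta_k|\le c|\beta_k^{PRP}|$ guarantees convergence if and only if $c\le2$. The number of cluster points needed for failure tends to infinity as $c$ decreases to $2$.

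*Keywords:* Unconstrained optimization; Conjugate gradient method; Strong Wolfe line search; Quasiconvex function; Counterexample

## 1. Introduction

Liu [1] introduced a class of conjugate gradient methods whose parameter may have either sign and is controlled only in absolute value, by the Liu–Storey (LS) parameter [2]. This paper determines how large the bound can be if every method of the class is to converge on quasiconvex functions.

Let $f:\mathbb R^n\to\mathbb R$ have gradient $g$. Write $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$. A conjugate gradient method for minimizing $f$ generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2).\tag{1.1}$$

The LS and Polak–Ribière–Polyak (PRP) [3,4] parameters are

$$\beta_k^{LS}=-\frac{g_k^Ty_{k-1}}{g_{k-1}^Td_{k-1}},\qquad \beta_k^{PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}.$$

They agree when the line search is *exact*, that is, when $\alpha_k$ minimizes $f(x_k+\alpha d_k)$ over $\alpha\ge0$. A *strong Wolfe* step $\alpha_k>0$ satisfies, for constants $0<\delta<\sigma<1$,

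$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\tag{1.2}$$

$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k.\tag{1.3}$$

Liu's class consists of the methods with strong Wolfe steps and

$$|\beta_k|\le\frac{u}{\sigma(1+\mu_k)}|\beta_k^{LS}|,\qquad \mu_k=\frac{|g_k^Tg_{k-1}|}{\|g_k\|^2},\tag{1.4}$$

where $0<u<1/2$. Sufficient descent is proved in [1], and global convergence is asserted there for all these parameters. By global convergence we mean $\liminf\|g_k\|=0$.

With exact line searches, the PRP method converges on uniformly convex functions [3], but Powell [5] showed that it can cycle on nonconvex ones. Gilbert and Nocedal [6] proved convergence when $|\beta_k|$ is at most the Fletcher–Reeves parameter and $\sigma<1/2$. Their theorem for methods of PRP type requires $\beta_k\ge0$, and Dai et al. [7] showed that this sign restriction cannot be relaxed for general functions. Further nonconvex counterexamples, covering the Hestenes–Stiefel method, are due to Dai [8] and, for arbitrary Wolfe constants but with unbounded level sets, to Diao [9].

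Powell's cycles have bounded $\mu_k$, so they obey (1.4) when $u/\sigma$ is large. Some restriction on the parameters is therefore to be expected for general functions. We show that one is needed even when all level sets are convex and every stationary point is a global minimizer, and we find the exact restriction in that case. We know of no earlier counterexample or sharp constant of this kind for quasiconvex functions.

Let $\varphi=(1+\sqrt5)/2$ and define

$$M(\sigma)=\max_{0\le\rho\le1}(\sigma+\rho^2)\frac{1-\rho}{1+\rho},\qquad u^*(\sigma)=\frac{\sigma}{\varphi^{-5}+M(\sigma)}.\tag{1.5}$$

For example, $u^*(0.01)\approx0.0547$ and $u^*(0.1)\approx0.4827$. For $C^1$ quasiconvex functions with bounded level sets, we prove the following.

1. Let $0<u<1/2$ and $0<\delta<\sigma<1$. All methods of the class (1.4) converge on all such functions if and only if $u\le u^*(\sigma)$. The same threshold holds for $1/2\le u<1$ if convergence is required for every $\delta\in(0,\sigma)$.
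2. With exact line searches, $|\beta_k|\le c|\beta_k^{PRP}|/(1+\mu_k)$ guarantees convergence if and only if $c\le\varphi^5/2$. The undamped bound $|\beta_k|\le c|\beta_k^{PRP}|$ does so if and only if $c\le2$.
3. With exact line searches, we find the least number of cluster points of a failing sequence, except at a countable set of boundary values of $c$. This number tends to infinity at the threshold.

The counterexamples are $C^\infty$, pseudoconvex and two-dimensional. They choose $\beta_k$ and $\alpha_k$ unfavourably among the admissible values, so they concern the class as a whole and not a particular formula in it. We make no claim below the threshold for functions that are not quasiconvex.

Section 2 proves the convergence results, and Section 3 constructs the counterexamples.

## 2. The convergence results

We assume throughout that $g_k\ne0$ for all $k$.

**Assumption (Q).**

(i) The function $f$ is continuously differentiable, and $\{x:f(x)\le f(x_1)\}$ is bounded.

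(ii) The function $f$ is quasiconvex: $f(z)\le\max\{f(x),f(y)\}$ whenever $z\in[x,y]$.

It follows that

$$f(y)\le f(x)\ \Longrightarrow\ g(x)^T(y-x)\le0.\tag{2.1}$$

The function is *pseudoconvex* if (2.1) holds with both inequalities strict. Pseudoconvex functions are quasiconvex, and their stationary points are global minimizers.

We study the bound

$$|\beta_k|\le\frac{c}{1+\nu\mu_k}|\beta_k^{LS}|\tag{2.2}$$

in two settings.

- **(W)** The steps satisfy (1.2)–(1.3), $\nu=1$, and $c=u/\sigma$ with $0<u<1$.
- **(E)** The steps are exact, $\nu\in\{0,1\}$, and $c>0$. Here we put $\sigma=u=0$, so that (1.3) still holds.

A *run* is a sequence satisfying (1.1) and (2.2) in one of these settings. It *fails* if $\inf\|g_k\|>0$. Put

$$\hat H_k=-\frac{g_k^Td_k}{\|g_k\|^2},\qquad \hat\lambda_k=-\frac{\beta_{k+1}g_k^Td_k}{\|g_{k+1}\|^2}.$$

Then (2.2) at index $k+1$ is equivalent to

$$|\hat\lambda_k|\le\frac{c\,|g_{k+1}^Ty_k|}{\|g_{k+1}\|^2+\nu|g_{k+1}^Tg_k|}.\tag{2.3}$$

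If $g_{k+1}=\rho g_k$ with $\rho>0$, the right side equals

$$\Lambda(\rho)=\frac{c\,|1-\rho|}{\nu+\rho}.$$

The analysis depends on the two constants

$$A=\sup_{0<\rho\le1}\rho^2\Lambda(\rho),\qquad B=\sup_{0<\rho\le1}(\sigma+\rho^2)\Lambda(\rho)\ge A.$$

On $(0,1]$, the function $\rho^2\Lambda(\rho)$ increases up to a point $a$ and then decreases. Differentiation gives $a=1/2$ and $A=c/4$ for $\nu=0$, and $a=1/\varphi$ and $A=c\varphi^{-5}$ for $\nu=1$. In (E) we have $B=A$, and in (W) we have $B=cM(\sigma)\ge c\sigma$. Therefore

$$A+B\le1\iff\begin{cases}u\le u^*(\sigma)&\text{in (W)},\\ c\le\varphi^5/2&\text{in (E) with }\nu=1,\\ c\le2&\text{in (E) with }\nu=0.\end{cases}\tag{2.4}$$

The first part of the next lemma is the descent estimate of [1].

**Lemma 2.1.** *Every run satisfies $\hat H_1=1$ and $|\hat H_{k+1}-1|\le\sigma|\hat\lambda_k|\le u$. If Assumption (Q) holds and the run fails, then $\hat\lambda_k$ and $\beta_k$ are bounded and $\|d_k\|\to\infty$.*

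**Proof.** By (1.1), $\hat H_{k+1}-1=-\beta_{k+1}g_{k+1}^Td_k/\|g_{k+1}\|^2$. The first claim follows inductively from (1.3), since $|\hat\lambda_k|\le c$ in (W) and $\sigma=0$ in (E).

In a failing run, $\|g_k\|$ and $-g_k^Td_k$ lie between positive constants. Hence (2.3) bounds $\hat\lambda_k$ and $\beta_{k+1}$.

Suppose that $\|d_k\|$ is bounded on an infinite set of indices. Since $g$ is uniformly continuous on compact sets, there is $\bar\alpha>0$ such that, for these indices,

$$g(x_k+\alpha d_k)^Td_k\le\tfrac{1+\sigma}{2}\,g_k^Td_k\qquad(0\le\alpha\le\bar\alpha).$$

Then $\alpha_k>\bar\alpha$ by (1.3). By (1.2) in (W), or by minimality in (E), each of these steps reduces $f$ by at least a fixed positive amount. This is impossible because $f$ is bounded below. ∎

The next lemma describes the gradient along a flat part of a level set. For pseudoconvex functions, the positive proportionality of the gradients is known [10]. We also need to know how their lengths vary.

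**Lemma 2.2.** *Let $f$ be $C^1$ and quasiconvex, and let $S$ be a subset of a line with direction $U$. Suppose that $f$ is constant on $S$, and that $g\ne0$ and $g^TU=0$ on $S$. Then $f$ is constant on the convex hull of $S$. Moreover, $g=e/p$ on $S$, where $e$ is a fixed unit vector and $p$ is an affine function on the line, positive on $S$.*

**Proof.** Take $x,y\in S$ and $z=(1-\theta)x+\theta y$ with $0<\theta<1$. If $f(z)<f(x)$, then $f(z+\varepsilon g(x))<f(x)$ for small $\varepsilon>0$, and (2.1) gives the contradiction $\varepsilon\|g(x)\|^2\le0$. Thus $f(z)=f(x)=f(y)$.

Apply quasiconvexity to $x+\varepsilon v$ and $y+\varepsilon v'$, and let $\varepsilon\downarrow0$. This gives

$$g(z)^T\big((1-\theta)v+\theta v'\big)\le\max\{g(x)^Tv,\ g(y)^Tv'\}\qquad\text{for all }v,v'.$$

By separation, a linear functional dominated by the maximum of two linear functionals is a convex combination of them. So for some $\theta'\in[0,1]$,

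$$(1-\theta)g(z)=(1-\theta')g(x),\qquad \theta g(z)=\theta'g(y).$$

As $g(x)$ and $g(y)$ are nonzero, this forces $g(z)\neq0$ and $0<\theta'<1$. The three gradients therefore have the same direction, and

$$\frac1{\|g(z)\|}=\frac{1-\theta}{\|g(x)\|}+\frac{\theta}{\|g(y)\|}.$$

Hence $p=1/\|g\|$ is affine on every segment with ends in $S$, which proves the lemma. ∎

We now reduce a failing run, in any dimension, to a system of scalar relations.

**Lemma 2.3.** *Suppose that Assumption (Q) holds and that a run fails. Then there are real sequences $p_j,\omega_j,H_j,\lambda_j,V_j$ $(j\ge0)$ with the following properties, where $\rho_j=p_j/p_{j+1}$ and $W_j=V_j-H_j\omega_j$.*

*(a) Each $1/p_j$ is the value of $\|g\|$ at a cluster point of the run. In particular, the $p_j$ lie in a compact subinterval of $(0,\infty)$.*

*(b) $0<|\omega_j|\le1$, $\ V_{j+1}=V_j+\omega_{j+1}$, and $(p_{j+1}-p_j)\omega_j>0$.*

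*(c) $H_j\omega_j=\lambda_j\rho_j^2\omega_{j+1}$, $\ |\lambda_j|\le\Lambda(\rho_j)$, $\ |H_{j+1}-1|\le\sigma|\lambda_j|$, and $|H_j-1|\le u$.*

*(d) $(p_i-p_j)(W_i-W_j)\ge0$ for all $i,j$.*

**Proof.** Since $\|d_k\|\to\infty$, infinitely many $k$ satisfy $\|d_k\|\le\|d_l\|$ for all $l\ge k$. All limits in $k$ below are taken along these indices. Also, $|\beta_l|\|d_{l-1}\|/\|d_l\|\to1$ as $l\to\infty$, so $\beta_l\ne0$ for large $l$. Define

$$\eta_k=\frac1{\|d_k\|},\qquad \omega_j^k=\frac1{\beta_{k+1}\cdots\beta_{k+j}},\qquad U_j^k=\eta_k\omega_j^kd_{k+j},$$

with $\omega_0^k=1$. For fixed $j$,

$$|\omega_j^k|=(1+o(1))\frac{\|d_k\|}{\|d_{k+j}\|}\le1+o(1).$$

Since the $\beta_l$ are bounded, $|\omega_j^k|$ is also bounded away from zero. By (1.1),

$$U_{j+1}^k=U_j^k-\eta_k\omega_{j+1}^kg_{k+j+1},\qquad g_{k+j}^TU_j^k=-\eta_k\omega_j^k\hat H_{k+j}\|g_{k+j}\|^2.\tag{2.5}$$

Moreover, $x_{k+j+1}-x_{k+j}=\tau_j^kU_j^k$ with $\tau_j^k\omega_j^k>0$.

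Pass to a diagonal subsequence on which, for every $j$,

$$(x_{k+j},\ \omega_j^k,\ \tau_j^k,\ \hat H_{k+j},\ \hat\lambda_{k+j},\ U_j^k)\to(z_j,\ \omega_j,\ \tau_j,\ H_j,\ \lambda_j,\ U).$$

By (2.5), $U$ is a unit vector independent of $j$, and $g(z_j)^TU=0$. We also have $z_{j+1}-z_j=\tau_jU$ and $f(z_j)=\lim f(x_l)$. Lemma 2.2 gives

$$g(z_j)=e/p_j,\qquad p_{j+1}-p_j=\kappa\tau_j$$

for a constant $\kappa$. This proves (a). Property (c) follows by taking limits in the definition of $\hat\lambda_k$, in (2.3) and in Lemma 2.1.

By (c), $\lambda_j\ne0$. Hence $\rho_j\ne1$ and $\kappa\tau_j\ne0$. If necessary, change the signs of all $\omega_j^k$, $U_j^k$ and $\tau_j^k$, which preserves (2.5) and (c). We may thus assume $\kappa>0$, and then $(p_{j+1}-p_j)\omega_j>0$. Put

$$m_j=-\sum_{l=1}^j\frac{\omega_l}{p_l},\qquad h_j=\sum_{l=0}^{j-1}(p_{l+1}-p_l)m_l,\qquad V_j=h_j-p_jm_j.$$

Then $V_{j+1}-V_j=p_{j+1}(m_j-m_{j+1})=\omega_{j+1}$, which completes (b).

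It remains to prove (d). By (2.5),

$$\eta_k^{-1}g_{k+i}^TU_l^k\to-\frac{H_i\omega_i}{p_i^2}+\frac{m_l-m_i}{p_i}=\frac{W_i-h_i+p_im_l}{p_i^2}.$$

Summing over the steps between $i$ and $j$, we find that $L_{ij}=\lim\eta_k^{-1}g_{k+i}^T(x_{k+j}-x_{k+i})$ exists and satisfies

$$\kappa p_i^2L_{ij}=W_i(p_j-p_i)+p_ih_j-p_jh_i.$$

Therefore

$$\kappa\,(p_i^2L_{ij}+p_j^2L_{ji})=-(p_i-p_j)(W_i-W_j).\tag{2.6}$$

Let $F_k=f(x_{k+i})-f(x_{k+j})$, which tends to zero. Since $g$ is continuous and $g(z_j)^Te=1/p_j>0$, there are numbers $\pi_k\to p_j$ such that $f(x_{k+j}+\pi_kF_ke)=f(x_{k+i})$ for large $k$. Then (2.1) gives

$$g_{k+i}^T(x_{k+j}-x_{k+i})\le-\chi_kF_k,\qquad \chi_k=\pi_kg_{k+i}^Te\to p_j/p_i.$$

In the same way, $g_{k+j}^T(x_{k+i}-x_{k+j})\le\chi_k'F_k$ with $\chi_k'\to p_i/p_j$. Divide these inequalities by $\eta_k\chi_k$ and $\eta_k\chi_k'$, respectively, and add them. The terms in $F_k$ cancel exactly, and in the limit

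$$\frac{p_i}{p_j}L_{ij}+\frac{p_j}{p_i}L_{ji}\le0.$$

Together with (2.6), this proves (d). ∎

**Lemma 2.4.** *In Lemma 2.3, the sequence $p_j$ does not converge. There is no $W_\infty\in[-\infty,\infty)$ such that $W_j\to W_\infty$ and $W_j>W_\infty$ for all $j$.*

**Proof.** If $p_j$ converged, then $\rho_j\to1$ and $\lambda_j\to0$. By (c) we would have $|\omega_{j+1}/\omega_j|\to\infty$, contrary to (b).

Suppose that such a $W_\infty$ exists. For each $i$ and all large $j$ we have $W_j<W_i$, so $p_j\le p_i$ by (d). Thus $\limsup p_j\le\inf p_i$, and $p_j$ converges, a contradiction. ∎

**Theorem 2.1.** *Suppose that Assumption (Q) holds. Every run satisfies $\liminf\|g_k\|=0$ in each of the following cases:*

- *setting (W) with $u\le u^*(\sigma)$;*
- *setting (E) with $\nu=1$ and $c\le\varphi^5/2$;*
- *setting (E) with $\nu=0$ and $c\le2$.*

**Proof.** By (2.4), $A+B\le1$. Suppose that a run fails, and take the sequences of Lemma 2.3. Define

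$$\Psi_j=AV_j-H_j\max\{\omega_j,0\},\qquad E_j=\frac{\Psi_j-\Psi_{j+1}}{|\omega_{j+1}|}.$$

Properties (b) and (c), together with $1-A\ge B$, give the following table.

| Signs of $(\omega_j,\omega_{j+1})$ | $E_j$ |
|---|---|
| $(+,+)$ | $H_{j+1}-A-\rho_j^2\lvert\lambda_j\rvert\ \ge\ B-(\sigma+\rho_j^2)\Lambda(\rho_j)$ |
| $(+,-)$ | $A-\rho_j^2\lvert\lambda_j\rvert\ \ge\ A-\rho_j^2\Lambda(\rho_j)$ |
| $(-,+)$ | $H_{j+1}-A\ \ge\ B-\sigma\Lambda(\rho_j)$ |
| $(-,-)$ | $A$ |

In the first two rows $\rho_j<1$, so $E_j\ge0$ by the definitions of $A$ and $B$. Since $\Lambda(1)=0$, there is $\bar\rho\in(0,1)$ such that $E_j\ge A/2$ in these rows whenever $\rho_j\ge\bar\rho$.

In the last two rows, $E_j$ is bounded below by a positive constant. This is clear in (E). In (W) we have $B\ge c\sigma$, while $\sup_j\Lambda(\rho_j)<c$ by (a).

Call $j$ *good* if $\rho_j\ge\bar\rho$. We have shown that $E_j\ge0$ for all $j$, and that $E_j\ge\varepsilon$ for all good $j$, with a fixed $\varepsilon>0$. At every other index $p_{j+1}>p_j/\bar\rho$, so by (a) the good indices occur with bounded gaps. Hence $\Psi_j$ decreases to some $\Psi_\infty\in[-\infty,\infty)$, and $\Psi_j>\Psi_\infty$ for all $j$.

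If $\Psi_\infty$ is finite, then $\omega_{j+1}\to0$ along the good indices. By (a) and (c), $|\omega_j|\le C|\omega_{j+1}|$ for a constant $C$. Since the gaps are bounded, the whole sequence $\omega_j$ then tends to zero.

Finally, $0<A\le1$ gives

$$0\le AW_j-\Psi_j=H_j\big(\max\{\omega_j,0\}-A\omega_j\big)\le2|\omega_j|\le2.$$

Whether or not $\Psi_\infty$ is finite, we obtain $W_j\to\Psi_\infty/A$ and $W_j>\Psi_\infty/A$. This contradicts Lemma 2.4. ∎

If $f$ is also pseudoconvex, the theorem gives a cluster point that is a global minimizer. As $f(x_k)$ decreases, every cluster point is then a minimizer, and $g_k\to0$.

**Theorem 2.2.** *Suppose that Assumption (Q) holds in setting (E), and that $A+A^2+\dots+A^N<1$ for an integer $N\ge1$. Then every failing run has at least $N+2$ cluster points.*

**Proof.** Put $\vartheta=A+\dots+A^N$, and suppose that a failing run has at most $N+1$ cluster points. By Lemma 2.3(a) and (b), at most $N$ consecutive $\omega_j$ are positive. Since $H_j=1$, we have $W_{j+1}-W_j=\omega_j$. By (c), $\omega_j\le A|\omega_{j+1}|$ whenever $\omega_j>0$.

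Cut the indices into consecutive blocks, each ending at its first index $i$ with $\omega_i<0$. The positive terms of such a block sum to at most $\vartheta|\omega_i|$. Hence, for every $j$ in the block,

$$W_{i+1}+(1-\vartheta)|\omega_i|\le W_j\le W_{i+1}+|\omega_i|.$$

The values $W_{i+1}$ therefore decrease strictly to some $W_\infty\ge-\infty$. If this limit is finite, then $\omega_i\to0$ along the block ends. In either case $W_j\to W_\infty$ and $W_j>W_\infty$, contrary to Lemma 2.4. ∎

**Remark 2.1.** The lemmas also limit what a counterexample under Assumption (Q) can look like, whatever the parameters. The function must be constant on a nondegenerate segment $[z_0,z_1]$, with distinct gradients at the ends, both orthogonal to the segment. It cannot be real analytic, since it would then be constant on a whole line. It cannot be convex, since $g(z_0)$ would then be a subgradient at $z_1$.

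The run must also sometimes take $\beta_k<0<\beta_k^{LS}$. Otherwise $\omega_j<0$, which means $\rho_j>1$, would imply $\omega_{j+1}<0$. The sequence $p_j$ would then be eventually monotone, contrary to Lemma 2.4.

## 3. Counterexamples above the threshold

In this section we assume one of the following:

- setting (W), with $A+B>1$;
- setting (E), with $A+\dots+A^N>1$ for a given $N\ge1$.

We first build a periodic solution of the relations in Lemma 2.3, up to the scale of $\omega_j$, and then realize it by a smooth function. The idea of making the iterates cycle near a line segment comes from Powell [5]. The level curves of our function are close to a fan of straight lines. Such a fan is the classical obstruction to making a quasiconvex function convex by a change of its values [11].

We shall use the identity

$$(\sigma+\rho^2)\frac{1-\rho}{1+\rho}=\sigma+\frac{\rho}{1+\rho}\big(\rho(1-\rho)-2\sigma\big).\tag{3.1}$$

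If $\sigma\ge1/8$, it gives $M(\sigma)=\sigma$, and so $u^*(\sigma)>1/2$ because $\varphi^{-5}<1/8$. If $\sigma\le1/8$, the maximum of (3.1) over $[0,1/2]$ is attained at $1/2$, and the left side decreases on $[1/\varphi,1]$. Thus $M(\sigma)$ is then attained in $[1/2,1/\varphi]$.

Given $b\in(0,1)$, $q\ge1$ and $N\ge1$, define a cycle with indices modulo $N+1$ as follows. Put

$$(\rho_j,\sigma_j)=(b,\sigma)\quad(0\le j\le N-2),\qquad(\rho_{N-1},\sigma_{N-1})=(a,0).$$

Starting from $p_0=1$ and $W_0=0$, set

$$p_{j+1}=p_j/\rho_j,\qquad V_j=W_j+q^j,\qquad W_{j+1}=V_j+\sigma_jq^j/\rho_j^2\qquad(0\le j<N).$$

Close the cycle with $V_N=0$, $\sigma_N=0$ and $\rho_N=p_N/p_0$. Both $p_j$ and $W_j$ increase strictly for $0\le j\le N$, and

$$W_N=q^{N-1}+\Big(1+\frac{\sigma}{b^2}\Big)\sum_{j=0}^{N-2}q^j.$$

For every $j$ we have

$$\rho_j^2(W_{j+1}-V_j)=\sigma_j(V_j-W_j).\tag{3.2}$$

Put $\omega_j=V_j-V_{j-1}$. The numbers $\omega_j$, $V_j-W_j$ and $p_{j+1}-p_j$ are all positive for $0\le j<N$ and all negative for $j=N$. The numbers $\lambda_j=(V_j-W_j)/(\rho_j^2\omega_{j+1})$ are

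$$\lambda_j=\frac1{b^2q+\sigma}\quad(0\le j\le N-2),\qquad \lambda_{N-1}=-\frac{q^{N-1}}{a^2W_N},\qquad \lambda_N=-a^2b^{2N-2}W_N.\tag{3.3}$$

For a function $w$ on $[p_0,p_N]$, define

$$\Delta_j=\int_{p_j}^{p_{j+1}}\frac{V_j-w(\tau)}{\tau^2}\,d\tau,\qquad \Gamma_j=\frac{(V_j-W_j)(p_{j+1}-p_j)}{p_j^2}>0.$$

After scaling, these will be the actual and the linearly predicted decrease of $f$ in step $j$.

**Lemma 3.1.** *One can choose $b$, $q$, in setting (W) also $N$, and a smooth function $w$ with $w'>0$ and $w(p_j)=W_j$, so that*

$$|\lambda_j|<\Lambda(\rho_j)\quad\text{and}\quad\Delta_j>\delta_0\Gamma_j\qquad\text{for all }j,$$

*with some $\delta_0>0$. In setting (W) with $\sigma\le1/8$, one can take $\delta_0=1/4$.*

**Proof.** *Setting (E).* Take $b=a$, and let $q\in[1,2)$ solve $q^{-1}+\dots+q^{-N}=1$. Then $A>1/q>1/2$ and $W_N=q^N$. For $j<N$, (3.3) gives

$$|\lambda_j|=\frac1{a^2q}<\frac{A}{a^2}=\Lambda(a).$$

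Since $2a^2<1$, we have $|\lambda_N|=(qa^2)^N<1$. For both values of $\nu$, we also have $\Lambda(\rho_N)\ge\Lambda(1/a)\ge2A>1$.

*Setting (W).* Since $B\ge A$ and $A+B>1$, we have $B>\max\{1/2,1-A\}$. Choose $b$ such that

$$(\sigma+b^2)\Lambda(b)>\max\{1/2,1-A\},\qquad 2b^2+\sigma<1.$$

If $\sigma\le1/8$, a maximizer of (3.1) in $[1/2,1/\varphi]$ has these properties. If $\sigma>1/8$, every small $b>0$ has them. Now choose $\theta$ and define $q$ by

$$\max\{1/2,1-A\}<\theta<\min\{1,(\sigma+b^2)\Lambda(b)\},\qquad b^2q+\sigma=\frac{b^2+\sigma}{\theta}.$$

Then $q>1$ and $b^2q<2b^2+\sigma<1$. For $j\le N-2$ we have $\lambda_j=\theta/(b^2+\sigma)<\Lambda(b)$. As $N\to\infty$,

$$\frac{q^{N-1}}{W_N}\to\frac{q-1}{q+\sigma/b^2}=1-\theta<\min\{A,1/2\}.$$

Also $\lambda_N=O((b^2q)^N)\to0$, whereas $\Lambda(\rho_N)\to c$. For large $N$, therefore, all the inequalities $|\lambda_j|<\Lambda(\rho_j)$ hold, and $W_{N-1}=W_N-q^{N-1}>W_N/2$.

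*Choice of $w$.* Let the increasing interpolant $w$ approach, in $L^1$, the step function equal to $W_j$ on $[p_j,p_{j+1})$. Then $\Delta_j/\Gamma_j\to\rho_j$ for $j<N$. For every such interpolant,

$$\Delta_N=\int_{p_0}^{p_N}\frac{w(\tau)}{\tau^2}\,d\tau>\frac{W_{N-1}(1/a-1)}{p_N}\ge0,\qquad \Gamma_N<\frac{W_N}{p_N}.$$

So all the ratios $\Delta_j/\Gamma_j$ can be made positive. In (W) we have $\Delta_N/\Gamma_N>(\varphi-1)/2>1/4$. If also $\sigma\le1/8$, then $\rho_j\ge1/2$ for $j<N$, and $\delta_0=1/4$ is attainable. ∎

Fix these data, and put

$$\psi(p)=p\int_{p_0}^p\frac{w(\tau)}{\tau^2}\,d\tau\qquad(p_0\le p\le p_N).$$

Then $p\psi'-\psi=w$ and $\psi''=w'/p>0$. Extend $\psi$ smoothly to $\mathbb R$ with $\psi''$ positive and integrable, so that $\psi$ grows at most linearly. Write points of $\mathbb R^2$ as $x=(p,h)$, and let

$$X(p,t)=\big(p,\ tp-t^2\psi(p)\big).$$

**Lemma 3.2.** *There is a $C^\infty$ pseudoconvex function $f_0$ on $\mathbb R^2$, with bounded level sets, for which the following hold for all $p\in[p_0,p_N]$ and all sufficiently small $t>0$.*

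*(a) At $X(p,t)$ we have $f_0=t$ and $\nabla f_0=\dfrac{(-t+t^2\psi'(p),\ 1)}{p-2t\psi(p)}$.*

*(b) The point $X(p,t)$ is the unique minimizer of $f_0$ on the line $\ell(p,t)$ through it orthogonal to this gradient.*

*(c) There is $x_1\in\ell(p_0,t)$, different from $X(p_0,t)$, such that $-\nabla f_0(x_1)$ is a positive multiple of $X(p_0,t)-x_1$.*

**Proof.** Consider the closed disc with centre $x^\circ=((1+p_N)/2,\,1/2)$ and radius $p_N/2$. It lies in $\{p>0\}$, and its interior contains $I=[p_0,p_N]\times\{0\}$. Let $\zeta$ be smooth and convex, zero on $(-\infty,0]$ and positive on $(0,\infty)$. Put

$$Q(x)=K\zeta\big(\|x-x^\circ\|^2-p_N^2/4\big).$$

This function is convex, vanishes near $I$ and grows at least quadratically. Fix $K$ so large that the compact set $\{h+Q\le0\}$ lies in $\{p>0\}$ and that $1+\partial_hQ(0,0)<0$.

For small $\varepsilon>0$, take a smooth function $\gamma$ with $0\le\gamma'\le1$, such that $\gamma(t)=t$ for $|t|\le\varepsilon$ and $\gamma'(t)=0$ for $|t|\ge2\varepsilon$. Define

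$$G(x,t)=h+Q(x)-t-\gamma(t)(p-1)+\gamma(t)^2\psi(p).$$

Then $G$ is convex and coercive in $x$, and

$$\partial_tG=-(1-\gamma')-\gamma'\,\big(p-2\gamma\psi(p)\big).$$

We claim that $\partial_tG<0$ wherever $G=0$. For $|t|\ge2\varepsilon$ this derivative is $-1$. For $|t|\le2\varepsilon$ we have $|G-h-Q|\le C\varepsilon(1+\|x\|)$. The zeros of $G(\cdot,t)$ therefore lie in an arbitrarily small neighbourhood of $\{h+Q\le0\}$ when $\varepsilon$ is small. There $p-2\gamma\psi(p)>0$, which proves the claim.

Since $G\to\mp\infty$ as $t\to\pm\infty$, the equation $G(x,t)=0$ has a unique solution $t=f_0(x)$. It is smooth by the implicit function theorem, and $\nabla f_0=\nabla_xG/|\partial_tG|$. Moreover, $G(x,t)$ has the sign of $f_0(x)-t$, so the level sets of $f_0$ are bounded. If $f_0(y)<f_0(x)=t$, then $G(y,t)<0=G(x,t)$, and convexity gives $\nabla_xG(x,t)^T(y-x)<0$. Thus $f_0$ is pseudoconvex.

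Near $I$ and for small $t$, we have $G=h-tp+t^2\psi(p)$, which gives (a). For small $t>0$, the function $G(\cdot,t)$ is strictly convex along the nonvertical line $\ell(p,t)$. Its value and its derivative along this line vanish at $X(p,t)$, which gives (b).

For (c), let $v=(-t+t^2\psi'(p_0),1)$, a normal to $\ell(p_0,t)$. The function $v^T\nabla f_0$ is positive at $X(p_0,t)$. As $t\to0$, the line tends to the axis $h=0$ and $v\to(0,1)$. Since $\partial_hf_0(0,0)<0$, for small $t$ the function $v^T\nabla f_0$ is negative at the point of the line with $p=0$. It therefore vanishes at an intermediate point $x_1$, where $\nabla f_0(x_1)$ is parallel to the line. By (b) and pseudoconvexity, $\nabla f_0(x_1)^T(X(p_0,t)-x_1)<0$. ∎

**Theorem 3.1.** *In each of the following cases there is a failing run on a $C^\infty$ pseudoconvex function $f:\mathbb R^2\to\mathbb R$ with bounded level sets.*

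*(i) Setting (W) with $u>u^*(\sigma)$ and $\delta$ sufficiently small. If $\sigma\le1/8$, then every $\delta\in(0,\sigma)$ is allowed. The condition $\sigma\le1/8$ is automatic when $u^*(\sigma)<u<1/2$.*

*(ii) Setting (E) with $A+\dots+A^N>1$. The run then has exactly $N+1$ cluster points, and each $x_{k+1}$ is the unique minimizer of $f$ on its search line. Such an $N$ exists whenever $c>\varphi^5/2$ for $\nu=1$, or $c>2$ for $\nu=0$.*

**Proof.** The last sentence of (i) follows from (3.1). The last sentence of (ii) holds because $A>1/2$ for those values of $c$. We take the data of Lemmas 3.1 and 3.2, construct the run for $k\ge2$ on $f_0$, and supply the first iteration at the end.

*Step 1: the iterates.* Fix $j$, and write

$$p=p_j,\quad p'=p_{j+1},\quad t'=t-t^2\xi,\quad x=X(p,t),\quad x'=X(p',t').$$

Lemma 3.2(a) gives $\nabla f_0(x)^T(x'-x)=t^2P_0$ and $\nabla f_0(x')^T(x'-x)=t^2P_1$, where

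$$P_0(t,\xi)=\frac{-\xi p'+\psi(p)+\psi'(p)(p'-p)-(1-t\xi)^2\psi(p')}{p-2t\psi(p)},$$

$$P_1(t,\xi)=\frac{-\xi p+\psi(p)+(1-t\xi)^2\big(\psi'(p')(p'-p)-\psi(p')\big)}{p'-2t'\psi(p')}.$$

Both functions are smooth near $(0,\Delta_j)$. By the definition of $\psi$,

$$\Delta_j=V_j\Big(\frac1p-\frac1{p'}\Big)+\frac{\psi(p)}p-\frac{\psi(p')}{p'}.$$

Substituting this expression, and using $p\psi'-\psi=w$ and (3.2), we get

$$P_0(0,\Delta_j)=\frac{(W_j-V_j)(p'-p)}{p^2}=-\Gamma_j,\qquad P_1(0,\Delta_j)=\frac{(W_{j+1}-V_j)(p'-p)}{p'^2}=\sigma_j\Gamma_j.\tag{3.4}$$

At this point $\partial_\xi(P_1+\sigma_jP_0)=-p/p'-\sigma_jp'/p\ne0$. Hence the equation $P_1+\sigma_jP_0=0$ has a smooth local solution $\xi_j(t)$ with $\xi_j(0)=\Delta_j>0$.

Choose a small $t_2>0$. For $k\ge2$ and $j\equiv k-2\pmod{N+1}$, put

$$x_k=X(p_j,t_k),\qquad t_{k+1}=t_k-t_k^2\xi_j(t_k),\qquad s_k=x_{k+1}-x_k.$$

Then $t_k$ is positive and decreases to zero. From now on, $o(1)$ denotes quantities that tend to zero with $t_2$, uniformly in $k$. We have $t_{k+1}/t_k=1+o(1)$ and $g_k=(0,1/p_j)+o(1)$. By construction,

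$$g_k^Ts_k=-t_k^2(\Gamma_j+o(1)),\qquad g_{k+1}^Ts_k=-\sigma_jg_k^Ts_k,$$

$$f_0(x_k)-f_0(x_{k+1})=t_k^2(\Delta_j+o(1)).$$

So for small $t_2$, every $s_k$ is a descent step that satisfies (1.3), and satisfies (1.2) for all $\delta\le\delta_0$. In (E) all $\sigma_j$ vanish, and Lemma 3.2(b) shows that $x_{k+1}$ is the unique minimizer on its search line.

*Step 2: the directions.* Write $v_k=s_k/(p_{j+1}-p_j)=(1,m_k)$, where $m_k=o(1)$. By (3.4),

$$g_k^Tv_k=t_k^2\Big(\frac{W_j-V_j}{p_j^2}+o(1)\Big),\qquad g_{k+1}^Tv_k=t_k^2\Big(\frac{W_{j+1}-V_j}{p_{j+1}^2}+o(1)\Big).$$

Subtract the second relation from the first one taken at index $k+1$. This gives

$$m_{k+1}-m_k=-t_k^2\Big(\frac{\omega_{j+1}}{p_{j+1}}+o(1)\Big)\ne0.$$

We can therefore write $g_{k+1}=Y_kv_k-Z_kv_{k+1}$. The two coordinates of this equation read

$$Y_k-Z_k=o(1),\qquad (Y_k-Z_k)m_k-Z_k(m_{k+1}-m_k)=\frac1{p_{j+1}}+o(1).$$

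Hence both $Y_k$ and $Z_k$ have the form $(1+o(1))/(t_k^2\omega_{j+1})$. Define

$$d_2=-\frac{\|g_2\|^2}{g_2^Ts_2}\,s_2,\qquad d_{k+1}=Z_kv_{k+1}\quad(k\ge2).$$

Since $\omega_{j+1}$ has the sign of $p_{j+2}-p_{j+1}$, each $d_k$ is a positive multiple of $s_k$. Define $\beta_{k+1}$ by $\beta_{k+1}d_k=Y_kv_k$. Then $d_{k+1}=-g_{k+1}+\beta_{k+1}d_k$, and

$$\hat\lambda_k=-\frac{Y_kg_k^Tv_k}{\|g_{k+1}\|^2}=\frac{V_j-W_j}{\rho_j^2\omega_{j+1}}+o(1)=\lambda_j+o(1).$$

The right side of (2.3) is $\Lambda(\rho_j)+o(1)$. By Lemma 3.1, (2.3) holds for all $k\ge2$ if $t_2$ is small enough. Fix such a $t_2$.

*Step 3: the first iteration.* Take $x_1$ from Lemma 3.2(c) with $t=t_2$, and put $t_1=f_0(x_1)>t_2$. Let $f=\Phi\circ f_0$, where $\Phi$ is a smooth bijection of $\mathbb R$ with $\Phi'>0$ that is the identity on $(-\infty,t_2]$ and fixes $t_1$. The function $f$ is pseudoconvex and has bounded level sets. Steps 1 and 2 are unaffected, and we can make $\|g_1\|$ arbitrarily small through the choice of $\Phi'(t_1)$.

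The direction $d_1=-g_1$ points from $x_1$ to $x_2$, and $x_2$ is the unique minimizer on that line. In particular $g_2^Tg_1=0$. The vector $d_2+g_2$ is also orthogonal to $g_2$, so it equals $\beta_2d_1$ for some $\beta_2$. Then

$$|\hat\lambda_1|=\frac{\|d_2+g_2\|\,\|g_1\|}{\|g_2\|^2},$$

while the right side of (2.3) equals $c$. The decrease $f(x_1)-f(x_2)=t_1-t_2$ is fixed. Thus (2.3) and (1.2) both hold for $k=1$ when $\|g_1\|$ is small.

We have obtained a run. Its cluster points are the $N+1$ points $(p_j,0)$, where the gradient norms are $1/p_j>0$. The run therefore fails. ∎

Theorems 2.1 and 3.1 prove statements 1 and 2 of the introduction. Theorems 2.2 and 3.1(ii) prove statement 3: in setting (E), if

$$A+\dots+A^{N-1}<1<A+\dots+A^N,$$

then the least number of cluster points of a failing run under Assumption (Q) is exactly $N+1$. (For $N=1$ the left sum is empty, and the lower bound follows from $p_0\ne p_1$ in Lemma 2.3.) By Theorem 2.2, the least number tends to infinity as $A\downarrow1/2$. Hence no family of cycles of bounded length can reach the thresholds $2$ and $\varphi^5/2$.

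**Remark 3.1.** The functions of Theorem 3.1 satisfy Assumption (H) of [1], since they are smooth and have bounded level sets. In the runs constructed above, the unit vectors $d_k/\|d_k\|$ approach $\pm(1,0)$ and reverse twice in each period. Their squared successive differences are therefore not summable. So Lemma 2.3 of [1], and the global convergence asserted there for the class (1.4), are false whenever $u^*(\sigma)<u<1/2$, for instance when $(u,\sigma)=(0.49,0.1)$ or $(0.1,0.01)$. The proof of that lemma shows that $1+\beta_k\|d_{k-1}\|/\|d_k\|$ is nonzero and then treats it as bounded away from zero. In our runs this quantity tends to zero along the reversals.
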